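# A Square-Root Law for Adding Cost Constraints with a Separable Convex Oracle, with Applications to Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we can optimize over a convex set $P$ of nonnegative vectors, and we want a point of $P$ that also meets $q$ budgets, each with its own nonnegative cost vector. Karger and Plotkin showed how to meet such budgets approximately, however badly points of $P$ may violate them, at a price linear in $q$. We show that the price drops to $\sqrt q$ if the optimization oracle accepts separable convex objectives, as a min-cost flow algorithm can.

Given a feasible system of packing constraints of width $\rho\ge1$ and $q$ budgets of unbounded width, our deterministic algorithm satisfies all of them within a factor $1+\epsilon$ using $\tilde O(\rho/\epsilon+\sqrt{q/\epsilon})$ oracle calls. For $\rho\ge2$ and $\epsilon\ge 1/q$, both terms are optimal up to logarithmic factors among deterministic algorithms whose oracle has inverse-polynomial accuracy. Even randomized algorithms with an exact oracle need $\Omega(\sqrt q)$ calls. For constant $\epsilon$ and polynomially bounded data, we approximate $q$-cost flow with $\tilde O(\sqrt q)$ min-cost flow computations, and $q$-cost $k$-commodity flow with $\tilde O(k+\sqrt{kq})$.

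## 1 Introduction

### 1.1 The Problem

In the *$q$-cost flow problem*, each edge of a network carries $q$ unrelated nonnegative costs, and we seek a flow that respects a given budget in each of them. It consists of a problem we can solve quickly, with feasible set $P$, together with some added constraints $Ax\le1$. The general question is how many optimizations over $P$ are needed to satisfy such constraints approximately.

In the framework of Plotkin, Shmoys and Tardos [15], the answer depends on the *width* $\rho$, the largest factor by which a point of $P$ can overrun a constraint. A budget typically has no useful bound on its width. Karger and Plotkin [10] showed that $q$ budgets can nevertheless be treated as if they raised the width only to $\rho+q/\epsilon$, which gives $\tilde O(\epsilon^{-3}(\rho+q/\epsilon))$ oracle calls.

Later methods improved the dependence on $\epsilon$. For $q$ constraints of unbounded width, resource-sharing algorithms use $\tilde O(q/\epsilon^2)$ calls [7, 8, 13], and cutting-plane methods use $\tilde O(q)$ [19]. Recent results for block-structured problems assume bounded width [12]. All of these methods give the oracle linear objectives, and deterministic methods of that kind need $\Omega(q)$ calls [8]. Klein and Young [11] prove a corresponding lower bound in terms of the width.

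A min-cost flow algorithm can do more: with polylogarithmic overhead it minimizes a *separable convex* objective. Bienstock and Iyengar [1] used such objectives to reduce the dependence on $\epsilon$ to $1/\epsilon$, at the expense of a factor polynomial in the number of variables. Chen, Graur and Sidford [4] obtained $\tilde O(\rho/\epsilon)$ steps when every constraint has width $\rho$. To our knowledge, no bound sublinear in $q$ and polylogarithmic in the number of variables was known for general budgets.

### 1.2 Adding Many Constraints

We determine the price of budgets under a separable convex oracle, up to logarithmic factors.

* There is a deterministic algorithm that makes $\tilde O(\rho/\epsilon+\sqrt{q/\epsilon})$ calls (Theorem 2.6). Its objectives are linear functions plus weighted entropies, and it tolerates an inverse-polynomial error in the answers.
* When the oracle may make such errors, deterministic algorithms need $\Omega(\sqrt{q/\epsilon})$ calls for $\epsilon\ge1/q$. They also need $\Omega(\rho/\epsilon)$ calls for $\rho\ge2$ (Theorem 3.2).
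* Randomized algorithms with an exact oracle need $\Omega(\sqrt{q/C})$ calls merely to come within a factor $C$ of the budgets (Theorem 3.1).
* If $P$ is a product of $k$ sets, each with its own oracle, then $\tilde O(k\rho+\sqrt{kq})$ calls suffice for constant $\epsilon$, where $\rho$ is now the width of a single factor. The term $\sqrt{kq}$ is necessary (Theorem 4.1).

The lower bounds allow all nondecreasing separable convex objectives, including those that impose capacities. They apply only to algorithms that see $P$ through the oracle. We do not settle the dependence on $\epsilon$ for randomized algorithms or for exact oracles.

The algorithm accepts a point only if it overruns no budget by more than $O(\tau)$, for a threshold $\tau$. When the oracle returns a worse point, we add a small *surcharge* to the price of an offending budget and ask again. With a linear objective this might accomplish nothing, since the oracle could switch to an equally cheap point that overruns another budget. The entropy term makes every such switch expensive. A surcharge therefore raises the oracle's optimum $\Omega(\tau)$ times as much as it raises the cost of a feasible point, and only $\tilde O(q/\tau)$ surcharges can occur. Otherwise the problem behaves as if it had width $\tau$, and takes $\tilde O(\tau/\epsilon)$ steps. The two bounds balance at $\tau=\sqrt{q\epsilon}$.

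Charging wide answers to an increase of the optimum is the width-reduction idea of Christiano et al. [6] for electrical flows. The $1/\epsilon$ rate comes from Sherman's area-convex regularizer [18], in the entropy form used in [2, 4], with optimistic updates as in [17]. What is new is width reduction for an arbitrary convex set, together with a choice of step length that lets one potential function pay for both devices.

## 2 Fractional Packing With Many Budgets

### 2.1 Definitions and notation

Let $P\subseteq\mathbb R^n_{\ge0}$ be nonempty, compact and convex. Let $A$ be a nonnegative $m\times n$ matrix with rows $a_i$. We call $a_ix$ the *load* of row $i$, and put
$$\lambda^*=\min_{x\in P}\max_i a_ix .$$
Of the rows, $q\ge1$ are *budgets*. Every other row has load at most $\rho$ throughout $P$, where $\rho\ge1$.

In the *packing with budgets problem (PWB)* we are given $0<\epsilon\le1$ and promised that $\lambda^*\le1$. We must find $x\in P$ with $Ax\le1+\epsilon$. If our algorithm exceeds its bound on the number of calls or misses this target, the promise was false.

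A *separable objective* is $\varphi(x)=\sum_j\varphi_j(x_j)$, where each $\varphi_j:[0,\infty)\to[0,\infty]$ is convex, nondecreasing, lower semicontinuous and zero at $0$. Given $\varphi$, an *$\eta$-oracle* returns $x\in P$ with
$$\varphi((1-\eta)x)\le\min_P\varphi. \tag{1}$$
The oracle is *exact* if $\eta=0$. We count real arithmetic, $\exp$ and $\ln$ at unit cost. The notation $\tilde O$ hides factors polylogarithmic in the size of the problem, $\rho$ and $1/\epsilon$.

Ignore the zero columns of $A$, and rescale the variables so that the largest entry of each column is $1$. Let $b_j$ be the largest entry of column $j$ in a budget row. An optimal point $x^*$ then satisfies $x^*_j\le1$ and $b\cdot x^*\le q$.

With $\nu=1/n$, define
$$g(s)=(s+\nu)\ln(1+s/\nu),\qquad G(x)_j=g(x_j),\qquad H(u,x)_j=\left(\sqrt{u_j+\nu}-\sqrt{x_j+\nu}\right)^2 .$$
We have $g(s)\ge s$ and $g'(s)=1+\ln(1+s/\nu)$. The inequality $\ln v\ge2(1-v^{-1/2})$ gives the first of the following two facts, and the triangle inequality gives the second:
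$$g(u_j)\ge g(x_j)+g'(x_j)(u_j-x_j)+H(u,x)_j,\qquad H(u,x)\le2H(u,v)+2H(v,x). \tag{2}$$

Let $\tau\ge1$ and $a_ix\le\tau$, and write $h_i=a_iH(u,x)$. Factor $u_j-x_j$ as a difference of squares and apply Cauchy–Schwarz, using $\sum_jA_{ij}\nu\le1$. This gives
$$a_i|u-x|\le h_i+3\sqrt{\tau h_i},\qquad\text{and}\qquad (a_i|u-x|)^2\le10\tau h_i\ \text{ if also } a_iu\le2\tau. \tag{3}$$

All our objectives have the form
$$F(x)=c\cdot x+\omega\cdot G(x),\qquad c,\omega\ge0. \tag{4}$$
Write $M=\min_PF$, and call $x\in P$ *$\xi$-accurate* if $F(x)\le M+\xi$. Since $g(s)/s^2$ is decreasing, an $\eta$-oracle with $\eta\le1/10$ returns a $3\eta M$-accurate point. Our algorithms use no other property of the oracle.

### 2.2 Algorithm

Let $L=C_0\ln(2mn\rho/\epsilon)$ for a sufficiently large constant $C_0$, and set
$$\tau=\max\{16,\rho,\sqrt{q\epsilon}\},\qquad w=\frac\tau q,\qquad \alpha=\frac1{250L\tau},\qquad \Gamma=262L^2\tau .$$

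The algorithm keeps three vectors indexed by the rows: prices $Y$, accumulated loads $S$, and scores $z$. The scores define weights $y_i=e^{\alpha z_i}/\sum_le^{\alpha z_l}$. Writing $\ell(x)=AG(x)/L$, we give the oracle the objective
$$F_{Y,y}(x)=Y\cdot Ax+y\cdot\ell(x)+w\,b\cdot G(x). \tag{5}$$

The *surcharge loop* does the following. While the latest answer has a load above $\tau$, it picks such a row $i$, adds $w$ to $Y_i$, and calls the oracle again. Since $\tau\ge\rho$, the row is always a budget.

We start with $Y=S=z=0$, call the oracle, and run the surcharge loop. Thereafter each iteration begins with an answer $x$ for the current objective that satisfies $Ax\le\tau$. For a step length $\theta\in[0,1]$, let
$$z_\theta=S+\theta Ax-\ell(x),\qquad Y_\theta=Y+\theta y_\theta,$$
where $y_\theta$ is the weight vector of $z_\theta$. Let $x_\theta$ be the oracle's answer for $F_{Y_\theta,y_\theta}$. The iteration has three steps.

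1. If $Ax_1\le2\tau$, take $\theta=1$. Otherwise, if $\|Ax_0\|_\infty>\tau$, take $\theta=0$. Otherwise find by bisection a $\theta$ with $\tau<\|Ax_\theta\|_\infty\le2\tau$.
2. Record $x_\theta$ with weight $\theta$. Set $S\leftarrow S+\theta Ax_\theta$, $Y\leftarrow Y_\theta$ and $z\leftarrow z_\theta$.
3. Run the surcharge loop, starting from $x_\theta$.

Let $t$ be the sum of the step lengths so far, and $r$ the number of surcharges so far. Then $\sum_iY_i=t+rw$. When $t\ge\Gamma/\epsilon$, we output the weighted average $\bar x$ of the recorded points. Note that $\bar x\in P$ and $A\bar x=S/t$.

Step 1 ensures that every point recorded with positive weight has loads at most $2\tau$. It also ensures that each iteration either has $\theta=1$ or makes a surcharge, so the number of completed iterations is at most $t+r$.

### 2.3 Analysis

We first show that the objective grows as we move away from an answer, and deduce that surcharges are effective.

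**Lemma 2.1** *If $x$ is $\xi$-accurate for (4), then $F(u)\ge M+\frac12\omega\cdot H(u,x)-\xi$ for all $u\in P$.*

*Proof:* Let $x^\circ$ be a minimizer. First-order optimality and (2) give $F(u)\ge M+\omega\cdot H(u,x^\circ)$ for all $u\in P$. In particular $\omega\cdot H(x,x^\circ)\le\xi$. Now apply the second inequality of (2). ∎

**Lemma 2.2** *Let $x$ be $\xi$-accurate for (4), where $\omega\ge wb$ and $\xi\le w/3$. If $a_i$ is a budget and $a_ix>\tau\ge16$, then adding $wa_i$ to $c$ raises $M$ by at least $w\tau/4$.*

*Proof:* Since $b\ge a_i$, Lemma 2.1 shows that the new objective at $u\in P$ is at least $M-\xi+w\,a_i\big(u+\frac12H(u,x)\big)$. The inequality $s^2+\frac12(s-v)^2\ge v^2/3$ gives $u_j+\frac12H(u,x)_j\ge x_j/3-\nu$. The increase is therefore at least $w(\tau/3-1)-\xi\ge w\tau/4$. ∎

From now on let
$$R=\frac{16\Gamma}{w\tau},\qquad M_0=\frac\Gamma\epsilon+Rw+L\tau+2,\qquad \xi=\min\Big\{1,\ \frac w{12},\ \frac{\tau}{3(\Gamma/\epsilon+R+1)}\Big\}.$$
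We assume $\eta\le\xi/(6M_0)$. This holds whenever $\eta\le(\epsilon/(m\rho L))^{c_0}$, for a suitable constant $c_0$.

Since $G(x^*)\le Lx^*$, evaluating (5) at $x^*$ gives
$$M\le\lambda^*t+rw+1+L\tau. \tag{6}$$
Call an iteration *regular* if it starts with $r\le R$. We will see that all iterations are regular.

**Lemma 2.3** *In the initialization and in a regular iteration, the surcharge loop terminates and bisection makes $O(L)$ calls. All answers are $\xi$-accurate and lie in a fixed box $[0,X]^n$ with $g'(X)\le L$.*

*Proof:* By (6), every objective used before the loop has minimum at most $M_0$, so its answer is $\xi$-accurate. Suppose the loop has made $r'$ surcharges, all at accurate answers. Then Lemma 2.2 and (6) give $4r'w\le M\le M_0+r'w$. Hence $r'w\le M_0/3$ and $M\le2M_0$. The next answer is thus accurate as well, and the loop terminates.

Every column has an entry equal to $1$. If that entry is in a budget row, then each answer $u$ has $wu_j\le2M_0+1$. Otherwise $u_j\le\rho$. We can therefore take $X$ polynomial in $m,\rho,1/\epsilon$ and $L$, and then $g'(X)\le L$ if $C_0$ is large.

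Bisection maintains step lengths $\theta<\theta'$ with $Ax_\theta\le\tau$ and $a_ix_{\theta'}>2\tau$ for some budget $i$. By (3), $a_iH(x_{\theta'},x_\theta)\ge\tau/16$. Let $F_\theta$ and $F_{\theta'}$ be the two objectives. Lemma 2.1 and the accuracy of both answers give
$$(F_\theta-F_{\theta'})(x_{\theta'})+(F_{\theta'}-F_\theta)(x_\theta)\ge w\tau/32-3\xi\ge w/4 .$$
Since $\|dy_\theta/d\theta\|_1\le2\alpha\tau\le1$, the left side is at most $6nX(\theta'-\theta)$. So the interval is halved only $O(L)$ times. ∎

For points $u,x$ in this box, we have
$$0\le\ell(x)\le Ax,\qquad |\ell(u)-\ell(x)|\le A|u-x|. \tag{7}$$

Between iterations, define the *lag* $e=S-\ell(x)-z$ and the potential
$$\Pi=M-y\cdot S+\frac1\alpha\sum_iy_i\ln y_i-\frac{3\alpha}2\sum_iy_ie_i^2 .$$

**Lemma 2.4** *As long as all iterations are regular, $\|e\|_\infty\le3\tau$, and an iteration with $r'$ surcharges raises $\Pi$ by at least $r'w\tau/8-3\xi$.*

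*Proof:* Let $x$ be the point at the start of the iteration, $x'=x_\theta$ the recorded point, and $x''$ the point at the end. Let $M,M',M''$ be the minima of the corresponding objectives. Write $y',z',S',e'$ for the new values of $y,z,S,e$, and put
$$h=AH(x',x),\qquad h'=AH(x'',x').$$

*The lag.* Initially $e=-\ell(x)$. After an iteration,
$$e'=\theta A(x'-x)-(\ell(x'')-\ell(x)).$$
The loads of $x$ and $x''$ are at most $\tau$, and those of $x'$ are at most $2\tau$ unless $\theta=0$. By (7), the lag is therefore always at most $3\tau$ in absolute value. Moreover, (7), (3) and (2) give
$$e_i'^2\le20\tau\big(h_i+a_iH(x'',x)\big)\le20\tau(3h_i+2h_i'). \tag{8}$$

*The weights.* Since $z'-z=e+\theta Ax$, each weight changes by a factor of at most $\exp(8\alpha\tau)$. Thus $d=y'-y$ satisfies $|d_i|\le9\alpha\tau y_i\le y_i/10$. Put $\chi=\sum_id_i^2/y_i$. The inequality $(1+v)\ln(1+v)\ge v+v^2/3$ for $|v|\le1$ yields
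$$\frac1\alpha\sum_i(y_i'\ln y_i'-y_i\ln y_i)=d\cdot z+\frac1\alpha\sum_iy_i'\ln\frac{y_i'}{y_i}\ge d\cdot z+\frac\chi{3\alpha}. \tag{9}$$

*The minimum.* Step 2 adds $\theta y'\cdot Au+d\cdot\ell(u)$ to the objective at $u$. The accuracy of $x'$, together with Lemma 2.1 at $x$, gives
$$M'\ge M+\frac{y\cdot h}{2L}+\theta y'\cdot Ax'+d\cdot\ell(x')-2\xi. \tag{10}$$
Surcharges only increase the objective, so Lemma 2.1 at $x'$ gives $M''\ge M'+y'\cdot h'/(2L)-2\xi$. Lemma 2.2 gives $M''\ge M'+r'w\tau/4$. Averaging these two bounds, we get
$$M''\ge M'+\frac{y'\cdot h'}{4L}+\frac{r'w\tau}8-\xi. \tag{11}$$

*The total.* We have $y'\cdot S'-y\cdot S=d\cdot S+\theta y'\cdot Ax'$ and $1/L=250\alpha\tau$. By (9)–(11), the first three terms of $\Pi$ together increase by at least
$$\frac{r'w\tau}8-3\xi+125\alpha\tau\,y\cdot h+62.5\alpha\tau\,y'\cdot h'+\frac\chi{3\alpha}+d\cdot(\ell(x')-\ell(x))-d\cdot e .$$
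We bound the last two terms using (7), (3) and Cauchy–Schwarz:
$$|d\cdot(\ell(x')-\ell(x))|\le9\alpha\tau\,y\cdot h+3\sqrt{\chi\tau\,y\cdot h}\le22.5\alpha\tau\,y\cdot h+\frac\chi{6\alpha},$$
$$|d\cdot e|\le\frac\chi{6\alpha}+\frac{3\alpha}2\sum_iy_ie_i^2 .$$
The final sum here cancels against the old fourth term of $\Pi$. By (8) and $y'\le1.1y$, the new fourth term has absolute value at most $99\alpha\tau\,y\cdot h+60\alpha\tau\,y'\cdot h'$. Since $22.5+99\le125$ and $60\le62.5$, the lemma follows. ∎

The same potential bounds both the error and the number of surcharges.

**Lemma 2.5** *After the initialization and after every iteration,*
$$\Big(\max_iS_i-\lambda^*t\Big)+\frac{rw\tau}{16}\le\Gamma .$$

*Proof:* The first term is nonnegative, because $S$ is $t$ times the load vector of a point of $P$. The inequality thus implies $r\le R$. We may therefore assume by induction that all iterations so far were regular, and so numbered at most $\Gamma/\epsilon+R+1$.

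After the initialization, $\Pi\ge rw\tau/4-(\ln m)/\alpha-\tau$. By Lemma 2.4 and the choice of $\xi$, we now have
$$\Pi\ge rw\tau/8-(\ln m)/\alpha-2\tau .$$

For an upper bound, note that $\|S-z\|_\infty\le4\tau$ and
$$y\cdot z-\frac1\alpha\sum_iy_i\ln y_i=\frac1\alpha\ln\sum_ie^{\alpha z_i}\ge\max_iz_i .$$
Hence $\Pi\le M-\max_iS_i+8\tau$. Combining the two bounds with (6) gives
$$\max_iS_i-\lambda^*t+rw(\tau/8-1)\le250L^2\tau+L\tau+11\tau\le\Gamma .$$
Finally, $\tau/8-1\ge\tau/16$. ∎

At termination, $A\bar x\le\lambda^*+\Gamma/t\le\lambda^*+\epsilon$. There are $O(L^2\tau/\epsilon)$ iterations with $\theta=1$, and each makes one call outside the surcharge loop. There are at most $R=O(L^2q/\tau)$ surcharges, and at most that many other iterations, each making $O(L)$ calls in Step 1. We have proved the following.

**Theorem 2.6** *Given an $\eta$-oracle for separable objectives with $\eta\le(\epsilon/(m\rho L))^{c_0}$, PWB can be solved deterministically with*
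$$O\Big(L^2\rho/\epsilon+L^3\sqrt{q/\epsilon}\Big)$$
*calls, where $L=\Theta(\log(2mn\rho/\epsilon))$. The additional work per call is linear in $m$, $n$ and the number of nonzero entries of $A$.*

## 3 Lower Bounds

Both lower bounds use the same kind of matrix. The variables are partitioned into *groups* of equal size, and each row sums the variables of one group. The set $P$ arranges the groups into a hidden chain of *links*. Each link has a *decoy* group, and each of its other groups has a secret *key* coordinate.

A point of $P$ must either use the keys of all the links or put a heavy load on some decoy. We show that a separable objective cannot make the first option preferable, so the chain is revealed slowly. Hiding a chain in this way is a classical technique for oracle lower bounds [14].

Slopes take values in $[0,\infty]$, and the slope of $\varphi_j$ at a point means its right derivative there.

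### 3.1 Randomized algorithms

Let $C\ge1$, and let $T$ be a positive integer. Put $K=\lceil4CT\rceil$ and $\gamma=1/(2T)$. Take $T(4K+1)$ groups of $4KT$ variables each, and partition them at random into links $1,\dots,T$ of $4K+1$ groups. In each link $s$, choose a decoy $d_s$ uniformly, and choose a key uniformly in every other group.

Let $P_s$ consist of those $x\in[0,1]^n$ for which there are $\delta_1,\dots,\delta_s\ge0$ such that, for every $u\le s$,
$$a_{d_u}x\ge K\delta_u,\qquad x_j\ge\sigma_u:=1-u\gamma-(\delta_1+\dots+\delta_u)\quad\text{for each key $j$ of link $u$.}$$
Let $P=P_T$. The indicator vector of the keys lies in $P$, so $\lambda^*\le1$.

**Theorem 3.1** *Let $C\ge1$ and $q\ge21C$. A randomized algorithm that uses an exact oracle for separable objectives, and that finds $x\in P$ with $Ax\le C$ with probability $2/3$ whenever $\lambda^*\le1$, needs $\Omega(\sqrt{q/C})$ calls in the worst case. This holds with $m=q$ and $n=O(q^2)$.*

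*Proof:* Take $T=\lfloor\sqrt{q/(21C)}\rfloor$, so that there are at most $q$ groups, and pad $A$ with zero rows. Fix the algorithm's random choices.

For a query $\varphi$, let $\kappa_i$ be a median of the slopes at $\gamma$ of the coordinates of group $i$. Say that link $s$ *blocks* $\varphi$ if at least $K$ of its keys have slope at least $\kappa_{d_s}$ at $\gamma$.

Conditional on $\varphi$ and the earlier links, an unrevealed link blocks with probability at least $1/4$. Indeed, with probability at least $1/2$, some $2K$ of its other groups have medians at least that of the decoy. The keys of these groups independently reach their medians with probability at least $1/2$ each. So at least $K$ of them do with probability at least $1/2$.

If link $s$ blocks, then $\varphi$ has a minimizer over $P_s$ with $\sigma_s\le\gamma$. This is clear if the minimum is infinite. Otherwise take a minimizer with $\sigma_s=\gamma+\theta$ and $\theta>0$, and change it as follows.

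* Increase $\delta_s$ by $\theta$, and lower each key of link $s$ by $\theta$. This saves at least $K\theta\kappa_{d_s}$.
* The decoy now needs at most $K\theta$ more load, and at most $K$ in total. It has $2KT=K/\gamma$ coordinates whose slopes below $\gamma$ are at most $\kappa_{d_s}$. Raising these toward $\gamma$ supplies the load at cost at most $K\theta\kappa_{d_s}$.

A point of $P_s$ with $\sigma_s\le\gamma$ satisfies the constraints of all later links $u$ with $\delta_u=0$. Since $P\subseteq P_s$, our minimizer is an exact answer for $P$. It can be chosen knowing only links $1,\dots,s$.

The oracle answers each query by revealing new links until one blocks or none remain. A query reveals at most $4$ links in expectation. After $T/16$ queries, link $T$ is therefore still hidden with probability at least $3/4$.

A point of $P$ with loads at most $C$ has every $\delta_u\le1/(4T)$, so its keys in link $T$ are at least $1/4$. But it has at most $4C$ such coordinates in each group. If link $T$ is hidden, the output thus succeeds with probability at most $4C/(4KT)\le1/4$. The overall success probability is at most $1/2$. ∎

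### 3.2 The dependence on $\epsilon$

To obtain a factor $1/\sqrt\epsilon$, we make every group tight at the optimum, so that even a slight excess on a decoy is a violation.

Let $T$ and $K\ge2\epsilon T$ be positive integers, and let $0<\eta\le1/10$. Take $T(2K+1)$ groups of $\lceil(K+1)/\eta\rceil$ variables each. Link $s$ consists of a decoy $d_s$ and two sets $I_s,J_s$ of $K$ groups. Each group of $I_s\cup J_s$ has a key.

Let $P$ consist of those $x\ge0$ for which there is a probability vector $(\mu_1,\dots,\mu_{T+1})$ such that, for all $s\le T$,
$$a_{d_s}x=1+K\mu_s,\qquad a_ix=1\ \ (i\in I_s),\qquad a_ix=1-\mu_s\ \ (i\in J_s),$$
$$x_j\ge\mu_{s+1}+\dots+\mu_{T+1}\quad\text{for each key $j$ of link $s$.}$$
Every row has width at most $K+1$. Taking $\mu_{T+1}=1$ shows that $\lambda^*\le1$.

**Theorem 3.2** *Let $0<\eta\le1/10$. A deterministic algorithm that solves PWB with every $\eta$-oracle makes at least $T$ calls on some instance of this form. In particular, it needs*

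*(a) $\lfloor\frac14\sqrt{q/\epsilon}\rfloor$ calls for $q$ budgets, if $\epsilon\ge1/q$;*

*(b) $\lfloor(\lfloor\rho\rfloor-1)/(2\epsilon)\rfloor$ calls for $O(\rho^2/\epsilon)$ rows of width $\rho\ge2$.*

*In both cases $n=O(m^2/\eta)$.*

*Proof:* An adversary fixes link $s$ upon receiving the $s$th query $\varphi$, for $s<T$. It first assigns two prices to each unused group $i$.

* The *high price* $\pi_i$ is the largest slope at $\eta$ in the group. Any vector on the group can be raised to any load up to $K+1$ at cost at most $\pi_i$ per unit, by raising coordinates that are below $\eta$.
* For the *low price*, fill the coordinates in order of slope until the load is $1$. This gives a vector $v$ and a value $p_i$ such that each $\varphi_j$ has slope at most $p_i$ below $v_j$ and at least $p_i$ above it. Thus a load below $1$ can be raised toward $1$ at cost at most $p_i$ per unit. A load above $1$ can be lowered toward $1$, saving at least $p_i$ per unit.

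Some $v_j$ is less than $\eta$, so $p_i\le\pi_i$.

The adversary lets $d_s$ be the unused group with the smallest $\pi_i$. Among the remaining groups, $I_s$ takes the $K$ smallest values of $p_i$ and $J_s$ the $K$ largest. The key of each of these groups is a coordinate attaining $\pi_i$.

Let $Q_s\subseteq P$ be the set of points obtained from vectors $\mu$ supported on $\{1,\dots,s\}$. It depends only on links $1,\dots,s$. The adversary answers with a minimizer of $\varphi((1-\eta)x)$ over $Q_s$. We must show that this answer satisfies (1), however the later links are chosen.

Take any $x\in P$ of finite cost, with its vector $\mu$. Suppose $\sum_{u>s}\mu_u>\eta$. Pick $u>s$ with $\mu_u>0$, and move mass $\theta$ from $\mu_u$ to $\mu_s$, stopping when $\mu_u=0$ or the sum reaches $\eta$. Restore membership in $P$ as follows:

* lower each key of link $s$ by $\theta$, which leaves it at least $\eta$;
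* add load $\theta$ to each group of $I_s$, and load $K\theta$ to $d_s$;
* if $u\le T$, remove load $K\theta$ from $d_u$ and add load $\theta$ to each group of $J_u$.

If $u\le T$, the cost per unit of $\theta$ is at most the left side of the following inequality, and the saving is at least the right side:
$$K\pi_{d_s}+\sum_{I_s}p_i+\sum_{J_u}p_i\ \le\ \sum_{I_s}\pi_i+Kp_{d_u}+\sum_{J_s}\pi_i .$$
If $u=T+1$, the corresponding inequality is
$$K\pi_{d_s}+\sum_{I_s}p_i\ \le\ \sum_{J_s}\pi_i+\sum_{I_s}\pi_i .$$
Both hold term by term, by the choice of link $s$. The savings are finite because $\varphi(x)$ is. After at most $T$ such moves we have $\sigma:=\mu_1+\dots+\mu_s\ge1-\eta$, at no greater cost.

Now lower coordinates to obtain the following loads. In each link $u\le s$, they are $\sigma+K\mu_u$ on $d_u$, $\sigma$ on $I_u$, and $\sigma-\mu_u$ on $J_u$. On all later groups they are $\sigma$. None of these exceeds the current load, and the keys of link $u\le s$ can be kept at least $\mu_{u+1}+\dots+\mu_s$. The result lies in $\sigma Q_s$. Since $\varphi$ is nondecreasing, this proves (1).

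Finally, suppose the algorithm outputs $x$ with $Ax\le1+\epsilon$ after fewer than $T$ calls. Every group contains a coordinate of $x$ below $1/2$. The adversary completes the chain so that one of these is a key of link $T$. Membership in $P$ would require $\mu_s\le\epsilon/K$ for all $s\le T$, and hence $\mu_{T+1}\ge1/2$. So $x\notin P$.

For (a), take $T=\lfloor\frac14\sqrt{q/\epsilon}\rfloor$ and $K=\lceil2\epsilon T\rceil$. This uses at most $4\epsilon T^2+3T\le q$ rows. For (b), take $K=\lfloor\rho\rfloor-1$ and $T=\lfloor K/(2\epsilon)\rfloor$. ∎

The accuracy required in Theorem 2.6 depends on $n$ only through $\log n$. The upper and lower bounds therefore apply to the same oracle when $\eta$ is a sufficiently large fixed power of $\epsilon/(2m\rho)$.

## 4 Applications

### 4.1 Products of convex sets

Let $P=P^1\times\dots\times P^k$, with an oracle for each factor. A separable objective splits over the factors. Treating every row as a budget, Theorem 2.6 solves PWB in $\tilde O(1/\epsilon+\sqrt{m/\epsilon})$ rounds, in each of which the factors are optimized independently. With linear prices on the unrestricted factors, the number of rounds for constant $\epsilon$ is $\tilde\Theta(m)$ [8].

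To reduce the total number of calls, we combine surcharges with the round-robin method of [7, 16]. Now let $\rho$ bound the load that a *single* factor can put on a row that is not a budget. Put $\tau=\max\{\rho,16/\epsilon,\sqrt{q/k}\}$.

Keep prices $y$, initially all $1$. Let $\Phi=\sum_iy_i$ and $w=\epsilon\Phi/(qL)$. The objective for a factor is the restriction to that factor of
$$y\cdot Ax+w\,b\cdot G(x).$$
A round visits the factors in order and calls the oracle of each. If the answer $x^j$ puts load above $\tau$ on a row $i$, we add $w$ to $y_i$ and call again. Otherwise we accept $x^j$ and multiply each $y_i$ by $1+(\epsilon/\tau)a_ix^j$. After $D=\lceil\tau\epsilon^{-2}\ln(2m)\rceil$ rounds, we output the average $\bar x$ of the accepted points of each factor.

**Theorem 4.1** *With separable oracles of inverse-polynomial accuracy for the $k$ factors, PWB can be solved deterministically in*
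$$\tilde O\big(\epsilon^{-2}(k\rho+\sqrt{kq})+\epsilon^{-3}k\big)$$
*calls. For $q\ge42k$, even randomized algorithms with exact oracles need $\Omega(\sqrt{kq})$ calls.*

*Proof:* We require the answers to be $\min\{w/3,\epsilon\Phi/k\}$-accurate. Let $M$ be the sum of the $k$ minima. Each minimum is nondecreasing in time, and evaluating at $x^*$ gives $M\le(1+\epsilon)\Phi$.

By Lemma 2.2, a surcharge raises $M$ by at least $\tau/4$ times its increase in $\Phi$. At any moment, the acceptances made so far in the current round have raised $\Phi$ by at most $(\epsilon/\tau)(M+\epsilon\Phi)$.

Consider $\Psi=\Phi-4M/\tau$, which lies between $(1-\epsilon/2)\Phi$ and $\Phi$. Since the start of the round it has grown by at most $(\epsilon/\tau)(1+2\epsilon)\Phi$. It follows that throughout the run,
$$\ln\Phi\le\ln(2m)+(1+O(\epsilon))\,\epsilon D/\tau=O(\epsilon^{-1}\ln(2m)).$$

After the first surcharge $M\ge4/L$. Each later surcharge multiplies $M$ by at least $1+\epsilon\tau/(8qL)$. Hence there are $\tilde O(\epsilon^{-1}+q/(\epsilon^2\tau))$ surcharges. Adding the $kD$ acceptances gives the stated number of calls.

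Accepted loads are at most $\tau$, so at the end $\ln y_i\ge(1-\epsilon)(\epsilon D/\tau)\,a_i\bar x$. Comparing with the bound on $\ln\Phi$ gives $A\bar x\le1+O(\epsilon)$ for $\epsilon\le1/2$. Rescaling $\epsilon$ completes the upper bound.

For the lower bound, take $k$ independent copies of the instance of Section 3.1 on disjoint rows, with $C=2$ and $T=\lfloor\sqrt{q/(42k)}\rfloor$. A call reveals at most $4$ links in expectation. After $kT/16$ calls, some copy still has its last link hidden with probability at least $3/4$. The output succeeds on the first such copy with probability at most $1/4$. ∎

### 4.2 Flows With Many Costs

Consider a directed network with edge set $E$. Its capacities, demands, budgets and nonnegative costs are integers of magnitude at most $U$, where $U$ is polynomial in the size of the input.

The oracle must solve a convex-cost flow problem. Almost-linear algorithms for this are known [5]. The following reduction to linear costs, in the spirit of [9], lets us use any min-cost flow algorithm.

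**Lemma 4.2** *A separable objective with slopes at most $\Lambda$ on $[0,U]$ can be minimized over the feasible flows, to additive error $\xi\le1\le\Lambda$, by $O(\log Z)$ min-cost flow computations, where $Z=2|E|U\Lambda/\xi$. Each has $O(|E|\log Z)$ edges and integer data bounded by $Z^{O(1)}$.*

*Proof:* Let $\gamma=Z^{-O(1)}$ be a small power of two. We keep a feasible flow $x$ whose entries are multiples of $\gamma$, starting from an integral one.

Let $\psi_e(s)=\varphi_e(x_e+s)-\varphi_e(x_e)$. Let $\hat\psi_e\ge\psi_e$ be its piecewise linear interpolation at $0$, at the points $\pm2^l\gamma$ ($l\ge0$) in the feasible range, and at the ends of that range.

If $2s$ is in the range and $|s|\ge\gamma/2$, a breakpoint lies between $s$ and $2s$. Convexity then gives $\hat\psi_e(s)\le\psi_e(2s)/2$. For smaller $|s|$, the same holds up to an error $\Lambda\gamma$. Apply this to half the difference between an optimal flow and $x$. It shows that a circulation minimizing $\sum_e\hat\psi_e$ halves the optimality gap, up to an error $|E|\Lambda\gamma$.

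Finding that circulation is a min-cost flow problem with one edge per linear piece. Rounding the slopes down to multiples of $\gamma$ adds an error of $O(|E|U\gamma)$, and the solution can be taken on the grid. Repeat $O(\log Z)$ times. ∎

Let $P$ be the set of feasible flows, and let the rows of $A$ be the $q$ cost vectors, each divided by its budget. The objectives of Section 2 have polynomially bounded slopes and need only inverse-polynomial accuracy. Min-cost flow takes $|E|^{1+o(1)}$ time deterministically [3] and $\tilde O(|E|)$ expected time [20]. Theorem 2.6 with $\rho=1$ now gives the following.

**Theorem 4.3** *Let $1/q\le\epsilon\le1$. Suppose that, in a network with polynomially bounded integer data, some feasible flow meets $q$ budgets whose nonnegative cost vectors have $N$ nonzero entries in total. Then $\tilde O(\sqrt{q/\epsilon})$ min-cost flow computations suffice to find a flow that meets all demands and capacities exactly and every budget within a factor $1+\epsilon$. The time is $\tilde O\big((|E|^{1+o(1)}+N)\sqrt{q/\epsilon}\big)$ deterministically, or $\tilde O\big((|E|+N)\sqrt{q/\epsilon}\big)$ in expectation.*

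As usual, one of the costs can be minimized by bisection on its budget.

### 4.3 Multicommodity Flows With Per-Commodity Costs

For $k$ commodities, let $P^j$ be the set of flows of commodity $j$ that respect the capacities on their own, as in [10]. The joint capacity constraints then have width $1$ for each factor. Each of the $q$ budgets may assign a separate nonnegative cost to every pair of an edge and a commodity. We apply Theorem 4.1, and use Lemma 4.2 on its objectives divided by $\Phi$.

**Theorem 4.4** *Suppose that, in a network with polynomially bounded integer data, some $k$-commodity flow meets all demands, all capacities, and $q$ budgets with nonnegative per-commodity costs. Then*
$$\tilde O\big(\epsilon^{-3}k+\epsilon^{-2}\sqrt{kq}\big)$$
*single-commodity min-cost flow computations suffice to find a flow that meets the demands exactly and the capacities and budgets within a factor $1+\epsilon$.*

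The gain over earlier work is in the dependence on $q$, and it appears when $q$ is much larger than $k$. For a single cost, a better dependence on $\epsilon$ is known [4, 8].
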